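\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\allowdisplaybreaks[1]

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Worst-Case Error of\\ Byzantine-Robust Distributed SGD with Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case asymptotic error of Byzantine-robust distributed SGD with local momentum on smooth nonconvex objectives, under $(G,B)$-bounded dissimilarity and $(b,\kappa)$-robust aggregation. The formula is exact for every momentum $\beta\in[0,1)$, every stepsize $\gamma\le(1+\beta)/L$ and every noise level. The error is finite if and only if $\kappa B^2<\Phi$, where $\Phi\le1$ is an explicit function of $\gamma L$ and $\beta$. Without noise it equals $\kappa G^2/(\Phi-\kappa B^2)$. There is a sharp transition: $\Phi=1$ precisely when $c=\gamma L/(1-\beta)$ satisfies $\beta c^2+(1+\beta)c\le1$. Inside this region we obtain the floor $\kappa G^2/(1-\kappa B^2)$ at rate $O(1/\sqrt T)$ for all $\kappa B^2<1$, together with a last-iterate analogue at rate $O(1/T)$ under the Polyak--\L ojasiewicz condition. The analysis of Ruan, Wang and Liu (2026) requires $\kappa B^2<1/56$ and gives $56\kappa G^2/(1-56\kappa B^2)$. Outside the region, Byzantine workers can drive the method into resonance, and the error grows at least quadratically in $c$. This growth occurs for every robust rule that commutes with translations and scalings.
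\end{abstract}

\section{Introduction}

A standard defence against Byzantine workers in distributed learning has two parts. Each honest worker smooths its stochastic gradients by local momentum, and the server combines the momenta by a robust aggregation rule \citep{karimireddy2021,farhadkhani2022,allouah2023a}. We call this method R-DSGD-M, and its momentum-free version R-DSGD. \citet{ruan2026} analyzed both for $(b,\kappa)$-robust rules under $(G,B)$-bounded dissimilarity, and reported an error floor of order $\kappa G^2/(1-\kappa B^2)$ for R-DSGD-M. Their work leaves two questions open.

One concerns the \emph{threshold}. The formal versions of their momentum theorems (their Appendix B) assume $\kappa B^2<1/56$, and the nonconvex floor proved there is $56\kappa G^2/(1-56\kappa B^2)$. They remark that retuning allows $1/28$. Their lower-bound construction gives $\kappa G^2/\bigl(8(1-\sqrt{3\kappa}B/2)^2\bigr)$, which stays below $7\kappa G^2$ as $\kappa B^2\to1$. These bounds do not locate the point at which the method breaks down.

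The other concerns the \emph{parameters}. Their analysis ties the momentum to the stepsize through $1-\beta=36\gamma L$, whereas in practice one often fixes $\beta=0.9$ and tunes $\gamma$ separately. Is a coupling of this kind necessary, and what is lost without it?

We answer both questions by computing the worst-case error exactly. Table~\ref{tab} compares the results.

\begin{table}[t]
\centering\small
\caption{Error floors under $(G,B)$-bounded dissimilarity, with the constants given by the proofs. The upper block bounds the average squared gradient norm, and the lower block bounds the last objective gap under the PL condition. In rows marked $\dagger$, the momentum tends to one as the horizon grows.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllll}
\toprule
Gradients & Parameters & Condition & Floor & Reference\\
\midrule
exact & $\beta=0$, $\gamma L=1$ & $\kappa B^2<1$ & $\kappa G^2/(1-\kappa B^2)$ & \citet{allouah2023b}\\
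exact & $1-\beta^2=24\gamma L$, $\gamma$ small & $\kappa B^2\le1/7$ & $216\kappa G^2/(1-\kappa B^2)$ & \citet{gupta2025}\\
noisy$^\dagger$ & $1-\beta=36\gamma L$ & $\kappa B^2<1/56$ & $56\kappa G^2/(1-56\kappa B^2)$ & \citet{ruan2026}\\
noisy$^\dagger$ & $1-\beta=4\gamma L$ & $\kappa B^2<1$ & $\kappa G^2/(1-\kappa B^2)$ & Corollary~\ref{cor:rate}\\
noisy & all $\beta$, $\gamma L\le1+\beta$ & $\kappa B^2<\Phi$ & $\cE^*$ in \eqref{eq:Estar}, exact & Theorems~\ref{thm:upper}, \ref{thm:exact}\\
\midrule
noisy$^\dagger$ & $1-\beta_t=36\gamma_tL$ & $\kappa B^2<1/56$ & $56\kappa G^2/(\mu(1-56\kappa B^2))$ & \citet{ruan2026}\\
noisy$^\dagger$ & $1-\beta_t=8\gamma_tL$ & $\kappa B^2<1$ & $\kappa G^2/(2\mu(1-\kappa B^2))$ & Theorem~\ref{thm:pl}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
For exact gradients and no momentum, \citet{allouah2023b} proved convergence to the floors $\kappa G^2/(1-\kappa B^2)$ and $\kappa G^2/(2\mu(1-\kappa B^2))$ whenever $\kappa B^2<1$. They also gave a lower bound for all algorithms that matches in order when $\kappa=b/(n-2b)$. \citet{gupta2025} treated momentum with sparsified full gradients. \citet{shi2025} studied optimal oracle complexity for $B=0$, and \citet{gaucher2026} derived robust methods from the theory of inexact gradients. \citet{ozfatura2022} designed attacks that use the training history against centered clipping. We know of no earlier exact error formula for R-DSGD-M.

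Our tools come from the control-theoretic analysis of optimization methods \citep{lessard2016}. Completing the square with the solution of a Riccati equation is the classical approach to linear-quadratic games \citep{basar1995}. \citet{gurbuzbalaban2023} and \citet{gurbuzbalaban2025} computed worst-case gains and risk-sensitive indices of momentum methods on strongly convex quadratics. In their model the errors perturb the gradients. Here the error is added after the momentum has been formed, its permitted size depends on the trajectory, and the objective is nonconvex. We handle nonconvexity with an interpolation inequality of \citet{taylor2017}. Oscillating trajectories also appear in the counterexamples of \citet{goujaud2023} for the heavy-ball method.

\paragraph{Our contributions.}
The assumptions are those of \citet{ruan2026}, and the algorithm is unchanged.
\begin{itemize}
\item \textbf{Upper bounds.} The average squared gradient norm is at most $\cE^*+O(1/T)$, where $\cE^*$ solves an explicit scalar equation (Theorem~\ref{thm:upper}). Tuning extends both momentum theorems of \citet{ruan2026} to all $\kappa B^2<1$, with the same rates in $T$ and the smallest possible floors (Corollary~\ref{cor:rate}, Theorem~\ref{thm:pl} and Proposition~\ref{prop:stall}).
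\item \textbf{Lower bounds.} The worst-case error converges to $\cE^*$, so the formula and the threshold $\Phi$ are exact (Theorem~\ref{thm:exact}). The amplification factor $1/\Phi$ also appears for standard rules such as the trimmed mean and the median, already on one-dimensional quadratics (Theorem~\ref{thm:every}).
\end{itemize}

\paragraph{Paper outline.}
Section~\ref{sec:setup} fixes the model. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds, and Section~\ref{sec:conclusion} lists what remains open. The appendices contain all proofs.

\paragraph{Notation.}
Norms are Euclidean, $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. Vectors carry the round as a superscript and scalars carry it as a subscript.

\section{Problem Setup and Algorithmic Framework}\label{sec:setup}

\subsection{Problem Setup}
There are $n$ workers, of which $b<n/2$ are Byzantine. The honest set $\cH$ has size $h=n-b$. Worker $i\in\cH$ holds a differentiable function $f_i:\R^d\to\R$, and the objective is $f=\frac1h\sum_{i\in\cH}f_i$. We assume $f^*=\inf f>-\infty$ and write $\Delta_0=f(x^0)-f^*$.

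\begin{assumption}[Smoothness]\label{as:smooth}
The gradient $\nabla f$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[$(G,B)$-bounded dissimilarity]\label{as:het}
For all $x$, $\frac1h\sum_{i\in\cH}\norm{\nabla f_i(x)-\nabla f(x)}^2\le G^2+B^2\norm{\nabla f(x)}^2$.
\end{assumption}
\begin{assumption}[Stochastic oracle]\label{as:noise}
In round $t$, worker $i\in\cH$ observes $\nabla f_i(x^{t-1})+\xi_i^t$. Given the past, the vectors $\xi_i^t$ are independent and have mean zero and second moment at most $\sigma^2$.
\end{assumption}
\begin{assumption}[$(b,\kappa)$-robustness]\label{as:rule}
For some $\kappa>0$, all $y_1,\dots,y_n\in\R^d$ and all $I\subseteq[n]$ of size $h$, the rule $\cA$ satisfies
\begin{equation}\label{eq:robust}
\norm{\cA(y_1,\dots,y_n)-\bar y_I}^2\le\frac\kappa h\sum_{i\in I}\norm{y_i-\bar y_I}^2,\qquad \bar y_I=\frac1h\sum_{i\in I}y_i .
\end{equation}
\end{assumption}
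\begin{assumption}[Polyak--\L ojasiewicz (PL) condition]\label{as:pl}
For some $\mu\in(0,L]$ and all $x$, $\norm{\nabla f(x)}^2\ge2\mu(f(x)-f^*)$.
\end{assumption}

\subsection{The R-DSGD-M Framework}
Starting from $x^0$ and $m_i^0=0$, round $t\ge1$ computes
\begin{equation}\label{eq:alg}
m_i^t=\beta_tm_i^{t-1}+(1-\beta_t)\bigl(\nabla f_i(x^{t-1})+\xi_i^t\bigr)\quad(i\in\cH),\qquad
x^t=x^{t-1}-\gamma_t\cA(m_1^t,\dots,m_n^t).
\end{equation}
The messages $m_j^t$ with $j\notin\cH$ are arbitrary. They may depend on the instance, on private randomness, and on all honest messages up to and including round $t$. We measure the error by
\[
X_T=\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(x^t)}^2 .
\]

\section{Convergence Analysis of R-DSGD-M}\label{sec:upper}

\subsection{Analysis for Nonconvex Objectives}
Fix constant parameters $\beta\in[0,1)$ and $0<\gamma\le(1+\beta)/L$, and put
\[
a=\gamma L,\qquad \alpha=1-\beta,\qquad c=\frac a\alpha,\qquad \nu=\frac{1-\beta}{1+\beta},\qquad \sigma_h^2=\Bigl(1-\frac1h\Bigr)\sigma^2 .
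\]
The breakdown threshold will be
\begin{equation}\label{eq:Phi}
\Phi=\begin{cases}
1,&\text{if }\beta c^2+(1+\beta)c\le1,\\[3pt]
1-\dfrac1\beta\Bigl(\sqrt{\beta+\dfrac{1+\beta}c}-\dfrac1c\Bigr)^2,&\text{otherwise.}
\end{cases}
\end{equation}
If $\beta=0$, then $c\le1$ and the first case applies. For $p\in(\sqrt\beta,1]$, let $k=k(p)$ be the positive root of
\begin{equation}\label{eq:k}
\frac{a\beta}{1+\beta}(k^2-1)+\Bigl(p-\frac\beta p\Bigr)k=\alpha,
\end{equation}
and set
\[
r(p)=k-\frac{1/p-p}a,\qquad \theta(p)=1-r(p)^2,\qquad N(p)=\nu(k^2-1).
\]
For $X\ge0$ define
\begin{align}
C(X)&=\sup_{\sqrt\beta<p\le1}\Bigl\{\theta(p)X-N(p)\frac{\sigma^2}h\Bigr\},\label{eq:C}\\
D(X)&=\frac1{(1+\beta)^2}\Bigl(\beta\sqrt{G^2+B^2X}+\sqrt{G^2+B^2X+(1-\beta^2)\sigma_h^2}\Bigr)^2.\label{eq:D}
\end{align}
Informally, $C(X)$ is the mean squared aggregation error that an adversary needs in order to hold the squared gradient norm at level $X$. The quantity $D(X)$ is the largest dispersion of the honest momenta at that level, so $\kappa D(X)$ is the error that the rule permits. The floor is the highest level the adversary can afford:
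\begin{equation}\label{eq:Estar}
\cE^*=\sup\{X\ge0:\ C(X)\le\kappa D(X)\}.
\end{equation}

\begin{theorem}[\textbf{Nonconvex case}]\label{thm:upper}
Let Assumptions~\ref{as:smooth}--\ref{as:rule} hold, with $\beta\in[0,1)$ and $0<\gamma\le(1+\beta)/L$.
\begin{enumerate}
\item[(i)] For every $T\ge1$ and $p\in(\sqrt\beta,1]$,
\begin{equation}\label{eq:master}
\theta(p)X_T\le\kappa D(X_T)+N(p)\frac{\sigma^2}h+\frac{2(1-p^2)\Delta_0}{\gamma^2LT}.
\end{equation}
\item[(ii)] Suppose $G+\sigma>0$. Then $\cE^*<\infty$ if and only if $\kappa B^2<\Phi$. In that case $\cE^*$ is the unique solution of $C(X)=\kappa D(X)$, and
\begin{equation}\label{eq:main}
X_T\le\cE^*\Bigl(1+\frac{2\Delta_0}{\kappa D(0)\gamma^2LT}\Bigr).
\end{equation}
Moreover $\cE^*\ge\kappa(G^2+\nu\sigma_h^2)/(\Phi-\kappa B^2)$, with equality when $\sigma=0$.
\end{enumerate}
\end{theorem}

One choice of $p$ in \eqref{eq:master} gives a bound of the familiar form.

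\begin{corollary}\label{cor:rate}
Let Assumptions~\ref{as:smooth}--\ref{as:rule} hold with $\kappa B^2<1$. If $\gamma L\le(1-\beta)/4$, then
\[
X_T\le\frac{\kappa G^2}{1-\kappa B^2}+\frac1{1-\kappa B^2}\Bigl(\frac{4\Delta_0}{\gamma T}+(1-\beta)\Bigl(\kappa+\frac3h\Bigr)\sigma^2\Bigr).
\]
In particular, for $\Delta_0>0$ the choice $1-\beta=4\gamma L=\min\bigl\{1,4\sqrt{L\Delta_0/((\kappa+3/h)\sigma^2T)}\bigr\}$ gives
\[
X_T\le\frac{\kappa G^2}{1-\kappa B^2}+\frac1{1-\kappa B^2}\Bigl(\frac{16L\Delta_0}T+8\sqrt{\frac{(\kappa+3/h)\sigma^2L\Delta_0}T}\Bigr).
\]
\end{corollary}

The first bound covers the tuning $1-\beta=36\gamma L$ of \citet{ruan2026}. Their restriction on $\kappa B^2$ is therefore unnecessary even for their own parameters.

\subsection{Analysis under the PL Condition}
A last-iterate bound needs a separate argument, because the honest momenta remain dispersed for some time after the gradient has become small.

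\begin{theorem}[\textbf{PL case}]\label{thm:pl}
Let Assumptions~\ref{as:smooth}--\ref{as:pl} hold with $\kappa B^2<1$, and put $\eta=\mu(1-\kappa B^2)/(8L)$. Given $T\ge1$, choose
\[
1-\beta_t=8\gamma_tL=\frac2{2+\eta\,(t-\lceil T/2\rceil)_+}.
\]
Then
\[
\E f(x^T)-f^*\le\frac{\kappa G^2}{2\mu(1-\kappa B^2)}+3\Delta_0e^{-\eta T/2}+\frac{125L(\kappa+6/h)\sigma^2}{\mu^2(1-\kappa B^2)^2T}.
\]
\end{theorem}

\subsection{Discussion and Remarks}
\paragraph{Resonance.}
By \eqref{eq:Phi}, $\Phi=1$ for every $\beta$ if $c\le\sqrt2-1$, and this constant is sharp as $\beta\to1$. When $\Phi=1$, a constant aggregation error is amplified at least as much as any oscillating one. When $\Phi<1$, an oscillating error is amplified more, and Lemma~\ref{lem:spectral} gives $1/\Phi\ge c+\beta c^2$. For $\beta=0.9$ the transition occurs at $\gamma L\approx0.044$. At $\beta=0.9$ and $\gamma=1/L$ we have $\Phi\approx0.0098$, so the tolerable value of $\kappa B^2$ falls by a factor of about $102$.

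\paragraph{Momentum can raise the noise floor.}
Even when $G=B=0$, Theorem~\ref{thm:upper}(ii) gives
\[
\cE^*\ge\frac{\kappa\nu\sigma_h^2}\Phi\ge\frac{\kappa\sigma_h^2}{1+\beta}\Bigl(\gamma L+\frac{\beta\gamma^2L^2}{1-\beta}\Bigr).
\]
At a fixed stepsize this diverges as $\beta\to1$. Momentum removes the noise floor only if the stepsize shrinks as well.

\paragraph{R-DSGD.}
For $\beta=0$, $a<1$ and $\kappa B^2<1$, the choice $p^2=1-a$ gives $\theta=1$ and $N=a/(1-a)$. Hence
\[
\frac{\kappa(G^2+\sigma_h^2)}{1-\kappa B^2}\le\cE^*\le\frac{\kappa(G^2+\sigma_h^2)}{1-\kappa B^2}+\frac{a\sigma^2}{(1-a)h(1-\kappa B^2)}.
\]
This identifies the constant in the momentum-free floor of \citet{ruan2026} as $\gamma\to0$.

\paragraph{Growing variance.}
The proof of \eqref{eq:master} uses only the time average of the variance bound. If that bound is $\sigma^2+M^2\norm{\nabla f(x)}^2$, then \eqref{eq:master} holds with $\sigma^2+M^2X_T$ in place of $\sigma^2$. The first bound of Corollary~\ref{cor:rate} then holds with denominator $1-\kappa B^2-(1-\beta)(\kappa+3/h)M^2$, provided this is positive. Every finite $M$ is thus tolerated for $\beta$ close enough to one.

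\section{Lower Bounds for Byzantine Errors}\label{sec:lower}

In this section $b\ge1$. Call $\kappa$ \emph{admissible} if $\kappa>b/(n-2b)$ and a $(b,\kappa)$-robust rule exists in every dimension. \citet{allouah2023a} showed that no rule has $\kappa<b/(n-2b)$. They also showed that the coordinate-wise trimmed mean has $\kappa=\frac{6b}{n-2b}(1+\frac b{n-2b})$, so this value and all larger ones are admissible.

\subsection{Exactness of the Error Formula}
Fix $n,b,\kappa,L,G,B,\sigma,\gamma,\beta$ and $\Delta>0$. Let $\cE_T$ be the supremum of $X_T$ over all dimensions, instances, rules and attacks that satisfy Assumptions~\ref{as:smooth}--\ref{as:rule} and $\Delta_0\le\Delta$.

\begin{theorem}[\textbf{Exact worst-case error}]\label{thm:exact}
Let $\kappa$ be admissible, $G+\sigma>0$, $\beta\in[0,1)$ and $0<\gamma\le(1+\beta)/L$. Then
\[
\lim_{T\to\infty}\cE_T=\cE^* .
\]
In particular, the limit is infinite if and only if $\kappa B^2\ge\Phi$.
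\end{theorem}

The hard instances have $f(x)=\frac L2\norm x^2$ and Gaussian noise, and they start arbitrarily close to the minimizer. Their dimension depends on $T$. Their local functions have Lipschitz gradients, but with constants that may greatly exceed $L$, as Assumption~\ref{as:smooth} permits. The idea of choosing an unfavourable rule is from \citet{ruan2026}. Our rule satisfies \eqref{eq:robust} on all inputs and does not know $\cH$.

\subsection{Resonance under Standard Aggregation Rules}
Call a rule $\cA:\R^n\to\R$ \emph{equivariant} if $\cA(u+\lambda y_1,\dots,u+\lambda y_n)=u+\lambda\cA(y_1,\dots,y_n)$ for all $u\in\R$ and $\lambda>0$. The median, the trimmed mean and Krum have this property.

\begin{theorem}\label{thm:every}
Let $\cA$ be any equivariant $(b,\kappa)$-robust rule on $\R$, and let $G>0$, $\beta\in[0,1)$ and $0<\gamma\le(1+\beta)/L$. There are an honest set, functions $f_i(x)=\frac L2x^2+c_ix$ with $(G,0)$-bounded dissimilarity, and an attack such that, with exact gradients and any $x^0$,
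\[
\liminf_{T\to\infty}X_T\ge\frac{b^2}{128\,\kappa h^2}\cdot\frac{G^2}\Phi .
\]
\end{theorem}

When $\kappa=O(b/h)$, as for the trimmed mean with $n\ge3b$, this matches the upper bound $\kappa G^2/\Phi$ up to a constant, uniformly in $\gamma$ and $\beta$. The Byzantine workers only copy honest messages, as in the mimic attack of \citet{karimireddy2022}. They vary whom they copy at the resonant frequency.

\subsection{Arbitrary Parameter Schedules}
No schedule improves the floors in Corollary~\ref{cor:rate} and Theorem~\ref{thm:pl}. This follows from the quadratic family of \citet{ruan2026}, once its coefficients are chosen to make Assumption~\ref{as:het} tight at $x^0$.

\begin{proposition}\label{prop:stall}
Let $\kappa$ be admissible, and let $R>0$ satisfy $(1-\kappa B^2)R^2\le\kappa G^2$. There are an instance with $f(x)=\frac\mu2\norm x^2$ and exact gradients, a rule and an attack, satisfying Assumptions~\ref{as:smooth}--\ref{as:pl}, such that $\norm{\nabla f(x^t)}^2=R^2$ and $f(x^t)-f^*=R^2/(2\mu)$ for all $t$ and all schedules $(\gamma_t,\beta_t)$.
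\end{proposition}

\section{Conclusion}\label{sec:conclusion}
The worst-case error of R-DSGD-M is the solution of $C(X)=\kappa D(X)$, and its breakdown threshold is $\kappa B^2=\Phi$. Momentum preserves the threshold of robust gradient descent exactly when $\beta c^2+(1+\beta)c\le1$. These statements concern R-DSGD-M rather than all robust algorithms, and we have not optimized the constants in the vanishing terms. Stepsizes above $(1+\beta)/L$ remain open. So do the exact constants for a specific rule and for local functions that are each $L$-smooth.

\appendix

\section{Proof of the Nonconvex Results}
We first bound the dispersion of the honest momenta by $D$. We then construct a quadratic form that accounts exactly for the dynamics on $\frac L2\norm x^2$, and extend it to a Lyapunov function for every $L$-smooth objective.

\subsection{Technical Lemmas and Notation}\label{app:notation}
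Write
\[
g^t=\nabla f(x^{t-1}),\quad m^t=\frac1h\sum_{i\in\cH}m_i^t,\quad \xi^t=\frac1h\sum_{i\in\cH}\xi_i^t,\quad v^t=\cA(m_1^t,\dots,m_n^t),\quad e^t=v^t-m^t .
\]
Let $\mathcal Z$ be the space of tuples $\mathbf u=(u_i)_{i\in\cH}$ of vectors with $\sum_iu_i=0$, with the norm $\norm{\mathbf u}_\cH^2=\frac1h\sum_i\norm{u_i}^2$. It contains
\[
\mathbf d^t=(m_i^t-m^t)_i,\qquad \mathbf c(x)=(\nabla f_i(x)-\nabla f(x))_i,\qquad \mathbf n^t=(\xi_i^t-\xi^t)_i .
\]
By \eqref{eq:robust} and \eqref{eq:alg},
\begin{equation}\label{eq:dyn}
m^t=\beta m^{t-1}+\alpha(g^t+\xi^t),\qquad
\mathbf d^t=\beta\mathbf d^{t-1}+\alpha(\mathbf c(x^{t-1})+\mathbf n^t),\qquad
\norm{e^t}^2\le\kappa\norm{\mathbf d^t}_\cH^2 .
\end{equation}
Given the past, $\xi^t$ and $\mathbf n^t$ have mean zero. Independence gives $\E\norm{\xi^t}^2\le\sigma^2/h$ and $\E\norm{\mathbf n^t}_\cH^2=(\frac1h-\frac1{h^2})\sum_i\E\norm{\xi_i^t}^2\le\sigma_h^2$. By induction on $t$, all these quantities have finite second moments.

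Define
\[
\mathcal T_X(\Gamma)=\bigl(\beta\sqrt\Gamma+\alpha\sqrt{G^2+B^2X}\bigr)^2+\alpha^2\sigma_h^2 .
\]

\begin{lemma}\label{lem:D}
For $X,\Gamma\ge0$ we have $\Gamma\le\mathcal T_X(\Gamma)$ if and only if $\Gamma\le D(X)$, and $D(X)$ is a fixed point of $\mathcal T_X$. The function $D$ is continuous, nondecreasing and concave, and
\begin{equation}\label{eq:Dbounds}
G^2+B^2X+\nu\sigma_h^2\le D(X)\le G^2+B^2X+\alpha\sigma_h^2 .
\end{equation}
Moreover $\frac1T\sum_{t=1}^T\E\norm{e^t}^2\le\kappa D(X_T)$.
\end{lemma}
\begin{proof}
Put $Y=G^2+B^2X$ and $s=(1-\beta^2)\sigma_h^2$. The inequality $\Gamma\le\mathcal T_X(\Gamma)$ reads
\[
(1+\beta)\Gamma-2\beta\sqrt Y\sqrt\Gamma-\alpha(Y+\sigma_h^2)\le0 .
\]
As a quadratic in $\sqrt\Gamma$, the left side has one nonpositive root and the root $\sqrt{D(X)}$. This proves the first claim. Next,
\[
(1+\beta)^2D(X)=(1+\beta^2)Y+s+2\beta\sqrt{Y(Y+s)} .
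\]
The geometric mean $\sqrt{Y(Y+s)}$ is concave and lies in $[Y,Y+s/2]$, which gives the stated properties of $D$.

Finally, let $\bar\Gamma=\frac1T\sum_{t=1}^T\E\norm{\mathbf d^t}_\cH^2$. By \eqref{eq:dyn},
\[
\E\norm{\mathbf d^t}_\cH^2\le\E\norm{\beta\mathbf d^{t-1}+\alpha\mathbf c(x^{t-1})}_\cH^2+\alpha^2\sigma_h^2 .
\]
Average over $t$ and apply the triangle inequality for the norm $(\frac1T\sum_t\E\norm\cdot_\cH^2)^{1/2}$. Since $\mathbf d^0=0$, Assumption~\ref{as:het} gives $\bar\Gamma\le\mathcal T_{X_T}(\bar\Gamma)$. Hence $\bar\Gamma\le D(X_T)$, and \eqref{eq:dyn} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:k}
The function $k$ is well defined and continuous on $(\sqrt\beta,1]$. It satisfies $k(1)=1$ and $k\ge1/p\ge1$.
\end{lemma}
\begin{proof}
The left side of \eqref{eq:k} is strictly increasing and unbounded in $k\ge0$. At $k=1$ it equals $p-\beta/p\le\alpha$, with equality for $p=1$. So there is a unique positive root, it is continuous in $p$, and $k\ge1$. Rearranging \eqref{eq:k} and using $a\le1+\beta$,
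\[
kp-1=\beta\Bigl(\frac kp-1-\frac a{1+\beta}(k^2-1)\Bigr)\ge\beta\Bigl(\frac kp-k^2\Bigr)=-\frac{\beta k}p(kp-1).
\]
Hence $kp\ge1$.
\end{proof}

For fixed $p$, define
\begin{align*}
W(g,m)&=\frac{1-p^2}{a^2}\norm g^2+\frac{2(1-kp)}a\ip gm+\frac{\beta^2(k^2-1)}{1-\beta^2}\norm m^2,\\
U(g,m)&=\frac{p^{-2}-1}{a^2}\norm g^2+\frac{2(1-k/p)}a\ip gm+\frac{k^2-1}{1-\beta^2}\norm m^2,\\
S(g,g',m)&=\frac1a\Bigl(\frac gp-pg'\Bigr)-km .
\end{align*}

\begin{lemma}\label{lem:identity}
For all vectors $g,g',m$,
\begin{align}
\Bigl\lVert\frac{g-g'}a-m\Bigr\rVert^2&=\norm{S(g,g',m)}^2+W(g',m)-U(g,m),\label{eq:I1}\\
U(g,\beta m+\alpha g)&=W(g,m)-\theta\norm g^2.\label{eq:I2}
\end{align}
Consequently, if $\xi$ has mean zero given $(g,m)$, then
\begin{equation}\label{eq:I3}
\E\,U(g,\beta m+\alpha g+\alpha\xi)=\E W(g,m)-\theta\,\E\norm g^2+N\,\E\norm\xi^2 .
\end{equation}
\end{lemma}
\begin{proof}
Identity \eqref{eq:I1} follows by expanding both squares; the terms in $\ip g{g'}$ cancel.

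In \eqref{eq:I2} the coefficients of $\norm m^2$ agree. The coefficients of $\ip gm$ agree if and only if $\beta(1-k/p)+\frac{a\beta}{1+\beta}(k^2-1)=1-kp$, which is \eqref{eq:k}. The coefficient of $\norm g^2$ in $U(g,\beta m+\alpha g)-W(g,m)$ is
\[
\frac{(1/p-p)^2}{a^2}+\frac{2\alpha(1-k/p)}a+\nu(k^2-1).
\]
By \eqref{eq:k}, $\alpha(1-k/p)=-k(1/p-p)+\frac{a\beta}{1+\beta}(k^2-1)$. Since $\nu+\frac{2\beta}{1+\beta}=1$, the coefficient equals $r^2-1=-\theta$.

Finally, \eqref{eq:I3} follows from \eqref{eq:I2} because $\alpha^2(k^2-1)/(1-\beta^2)=N$.
\end{proof}

The next lemma relates $\theta$ to $\Phi$. With $z=e^{\mathrm i\omega}$, let
\[
Q_p(z)=pz^2-\Bigl(\frac1p+\beta p-a\alpha k\Bigr)z+\frac\beta p,\qquad
\varphi(\omega)=\frac{|Q_1(z)|^2}{a^2|z-\beta|^2}.
\]
Note that $Q_1(z)=(z-1)(z-\beta)+a\alpha z$. Let $p_*$ be the infimum of those $p\in(\sqrt\beta,1]$ for which $r>0$ on $[p,1]$. Since $r(1)=1$, we have $p_*<1$.

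\begin{lemma}\label{lem:spectral}
The following hold.
\begin{enumerate}
\item[(i)] $\min_\omega\varphi(\omega)=\Phi$, and $\Phi\le1/(c+\beta c^2)$.
\item[(ii)] $|Q_p(z)|^2=a^2|z-\beta|^2(\varphi(\omega)-\theta(p))$ for all $p\in(\sqrt\beta,1]$ and all $\omega$. In particular $\theta(p)\le\Phi$.
\item[(iii)] For $p\in(p_*,1]$, both roots of $Q_p$ lie in the open unit disc. In particular $\Phi>0$.
\item[(iv)] $\theta(p)\to\Phi$ as $p\downarrow p_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $y=|z-1|^2\in[0,4]$ and $K=\beta+(1-\beta^2)/a=\beta+(1+\beta)/c$. Then $|z-\beta|^2=\alpha^2+\beta y$ and $|Q_1(z)|^2=y(\alpha^2+\beta y)+a^2\alpha^2-a(1-\beta^2)y$. Therefore
\[
\varphi=1+\frac y{a^2}-\frac{Ky}{\alpha^2+\beta y},\qquad
\frac{d\varphi}{dy}=\frac1{a^2}-\frac{K\alpha^2}{(\alpha^2+\beta y)^2}.
\]
This is convex in $y$. If $c^2K\le1$, which is the first case of \eqref{eq:Phi}, the minimum is $1$ and is attained at $y=0$. Otherwise $\beta>0$, and the derivative vanishes where $\alpha^2+\beta y=\alpha a\sqrt K$. This point lies in $(0,4)$, because $a^2K\le(1+\beta)^2$ and $\alpha(1+\beta)<\alpha^2+4\beta$. The value there is $1-(\sqrt K-1/c)^2/\beta$. For the second claim, the value at $y=a\alpha\le1$ is $1/(c+\beta c^2)$.

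(ii) Identify $\mathbb C$ with $\R^2$. The sequences $g_t=z^t$ and $m_t=\frac{\alpha z}{z-\beta}z^t$ satisfy $m_t=\beta m_{t-1}+\alpha g_t$. By rotation invariance, $W(g_{t+1},m_t)$ does not depend on $t$. So \eqref{eq:I1} and \eqref{eq:I2} give
\[
\Bigl|\frac{g_t-g_{t+1}}a-m_t\Bigr|^2=|S(g_t,g_{t+1},m_t)|^2+\theta .
\]
The left side is $\varphi(\omega)$, and $S(g_t,g_{t+1},m_t)=-Q_p(z)z^t/(a(z-\beta))$.

(iii) By the Schur--Cohn criterion for real quadratics, it suffices that $\beta/p<p$ and $Q_p(\pm1)>0$. The first condition holds because $p>\sqrt\beta$. Also $Q_p(1)=a\alpha r>0$. Next, $\varphi(\pi)=(2/a-\nu)^2\ge1$ because $a\le1+\beta$, while $\theta(p)<1$. By (ii), $Q_p(-1)\ne0$ throughout $(p_*,1]$. Since $Q_1(-1)=2(1+\beta)-a\alpha>0$, continuity gives $Q_p(-1)>0$. The case $p=1$ shows that $\varphi>0$ everywhere.

(iv) If $p_*>\sqrt\beta$, then $r(p_*)=0$, so $1=\theta(p_*)\le\Phi\le1$. If $p_*=\sqrt\beta>0$, then $k$, $\theta$, $Q_p$ and identity (ii) extend continuously to $p_*$. The roots of $Q_{p_*}$ lie in the closed unit disc and have product $1$, so they lie on the unit circle. By (ii), $\theta(p_*)=\min\varphi$. If $p_*=\beta=0$, then $r=(p^2-1+a)/(ap)$ is positive on $(0,1]$, which forces $a=1$. Then $\theta=1-p^2\to1=\Phi$.
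\end{proof}

\subsection{The Lyapunov Function}
Smoothness implies that
\[
\Psi(x)=\frac1\gamma\Bigl(f(x)-f^*-\frac1{2L}\norm{\nabla f(x)}^2\Bigr)\ge0 .
\]
Define
\[
V_t=\E\bigl[W(g^t,m^{t-1})+\lambda\Psi(x^{t-1})\bigr],\qquad \lambda=\frac{2(1-p^2)}{akp}.
\]

\begin{lemma}\label{lem:lyap}
For every $p\in(\sqrt\beta,1]$ and $t\ge1$,
\[
V_{t+1}\le V_t-\theta\,\E\norm{g^t}^2+\E\norm{e^t}^2+N\frac{\sigma^2}h,\qquad\text{and}\qquad V_1\le\frac{2(1-p^2)\Delta_0}{a\gamma}.
\]
If $\theta(p)\ge0$, then $V_t\ge0$.
\end{lemma}
\begin{proof}
We use the interpolation inequality of \citet{taylor2017}: for $L$-smooth $f$ and all $x,x'$,
\begin{equation}\label{eq:interp}
f(x')-f(x)-\tfrac12\ip{\nabla f(x)+\nabla f(x')}{x'-x}\le\tfrac L4\norm{x'-x}^2-\tfrac1{4L}\norm{\nabla f(x')-\nabla f(x)}^2 .
\end{equation}
It is the standard lower bound for smooth convex functions, applied to the $2L$-smooth convex function $f+\frac L2\norm\cdot^2$.

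Drop the index $t$, and write $g'=g^{t+1}$, $\Psi=\Psi(x^{t-1})$, $\Psi'=\Psi(x^t)$ and $S=S(g,g',m)$. Set
\[
\tilde v=\frac{g-g'}a,\qquad u=v-\tilde v,\qquad \bar g=\frac{g+g'}2,\qquad J=\norm v^2-\norm{\tilde v}^2 .
\]
Smoothness gives $J\ge0$. We have $\Psi'-\Psi=(f(x^t)-f(x^{t-1}))/\gamma+\ip{\bar g}{\tilde v}$. So \eqref{eq:interp}, with $x'-x=-\gamma v$, becomes
\begin{equation}\label{eq:gu}
\ip{\bar g}u\le\Psi-\Psi'+\frac a4J .
\end{equation}
We also have the three identities
\[
\norm e^2-\norm{\tilde v-m}^2=J-2\ip um,\qquad
km=\frac{1/p-p}a\,\bar g+\frac{1/p+p}2\,\tilde v-S,\qquad
2\ip u{\tilde v}=J-\norm u^2 .
\]
Combining them with \eqref{eq:gu} and $k\lambda=2(1/p-p)/a$ yields
\begin{align*}
&k\bigl(\norm e^2-\norm{\tilde v-m}^2+\norm S^2\bigr)\\
&\quad=kJ-\frac{2(1/p-p)}a\ip{\bar g}u-\frac{1/p+p}2\bigl(J-\norm u^2\bigr)+2\ip uS+k\norm S^2\\
&\quad\ge k\lambda(\Psi'-\Psi)+\Bigl(k-\frac1p\Bigr)J+\Bigl[\frac{1/p+p}2\norm u^2+2\ip uS+k\norm S^2\Bigr].
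\end{align*}
By Lemma~\ref{lem:k}, the middle term is nonnegative and the bracket is at least $\norm{u+S}^2$. Dividing by $k$ and using \eqref{eq:I1}, we obtain
\[
W(g',m)+\lambda\Psi'\le U(g,m)+\lambda\Psi+\norm e^2 .
\]
Taking expectations and applying \eqref{eq:I3} proves the recursion.

Since $m^0=0$ and $kp\ge1$,
\[
V_1\le\frac{1-p^2}{a^2}\norm{g^1}^2+\frac{2(1-p^2)}a\Bigl(\frac{\Delta_0}\gamma-\frac{\norm{g^1}^2}{2a}\Bigr)=\frac{2(1-p^2)\Delta_0}{a\gamma}.
\]

Now let $\theta\ge0$. Consider the linear map $(g,m)\mapsto(g',m')$ given by $m'=\beta m+\alpha g$ and $g'=g-am'$. By \eqref{eq:I1} and \eqref{eq:I2}, it does not increase $W$. On each coordinate its characteristic polynomial is $Q_1$, so all its orbits tend to zero by Lemma~\ref{lem:spectral}(iii). Hence $W\ge0$ everywhere, and $V_t\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
(i) The claim is trivial if $\theta(p)<0$. Otherwise, sum Lemma~\ref{lem:lyap} over $t=1,\dots,T$, divide by $T$ and apply Lemma~\ref{lem:D}.

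(ii) The function $C$ is convex. Taking $p=1$ shows $C\ge0$, and Lemma~\ref{lem:spectral}(ii) shows $C(X)\le\Phi X$. Thus
\[
\Xi=C-\kappa D
\]
is continuous and convex on $[0,\infty)$, and $\Xi(0)=-\kappa D(0)<0$. By \eqref{eq:Dbounds},
\[
\Xi(X)\le(\Phi-\kappa B^2)X-\kappa(G^2+\nu\sigma_h^2),
\]
and Lemma~\ref{lem:spectral}(iv) shows that equality holds when $\sigma=0$. This gives $\cE^*=\infty$ if $\kappa B^2\ge\Phi$, and it gives the last assertion of the theorem if $\kappa B^2<\Phi$.

Let $\kappa B^2<\Phi$. By Lemma~\ref{lem:spectral}(iv) some $p$ has $\theta(p)>\kappa B^2$, so $\Xi(X)\to\infty$ by \eqref{eq:Dbounds}. Hence $\Xi$ has exactly one zero, namely $\cE^*$. Convexity gives $\Xi(X)\ge\kappa D(0)(X/\cE^*-1)$ for $X\ge\cE^*$. Taking the supremum over $p$ in \eqref{eq:master} gives $\Xi(X_T)\le2\Delta_0/(\gamma^2LT)$, and \eqref{eq:main} follows. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}
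For $p\in(p_*,1]$ we have $1/p-p<ak$. Since $a\le\alpha/4$,
\[
p-\frac\beta p=\frac\alpha p-\Bigl(\frac1p-p\Bigr)>\alpha\Bigl(1-\frac k4\Bigr).
\]
By \eqref{eq:k}, $\alpha\ge k(p-\beta/p)$, so $k(1-k/4)<1$. Thus $k\ne2$, and by continuity $k<2$ on $(p_*,1]$. It follows that $p-\beta/p>\alpha/2$ on this interval, so $p_*>\sqrt\beta$ and $r(p_*)=0$. At $p=p_*$ we therefore have
\[
\theta=1,\qquad N\le3\alpha,\qquad \frac{1-p^2}a=kp\le2 .
\]
Inserting these values and \eqref{eq:Dbounds} into \eqref{eq:master} gives the first bound. With $\gamma=\alpha/(4L)$, its last factor is $16L\Delta_0/(\alpha T)+\alpha(\kappa+3/h)\sigma^2$. The stated $\alpha$ gives the second bound. \qed

\section{Proof of the PL Result}
We keep the notation of Appendix~\ref{app:notation}, with $\alpha_t=1-\beta_t\in(0,1]$ nonincreasing and $\gamma_t=\alpha_t/(8L)$. Note that $\eta\le1/8$. Define
\[
\ell_t=\E\norm{g^t-m^{t-1}}^2,\qquad
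A_t=16L\,\E[f(x^t)-f^*]-\frac{\kappa G^2}\eta+8\ell_{t+1},\qquad
Z_t=\E\bigl[\kappa\norm{\mathbf d^t}_\cH^2-\norm{m^t}^2\bigr].
\]
The quantity $Z_t$ compares the permitted error with the error needed to cancel the honest momentum.

\subsection{Technical Lemma}
\begin{lemma}\label{lem:pl}
For all $t\ge1$,
\begin{align}
A_t&\le A_{t-1}+\alpha_tZ_t-6\alpha_t\ell_t+18\alpha_t^2\sigma^2/h,\label{eq:P1}\\
Z_t&\le\beta_tZ_{t-1}-\eta\alpha_tA_{t-1}+2\alpha_t\ell_t+\kappa\alpha_t^2\sigma^2.\label{eq:P2}
\end{align}
\end{lemma}
\begin{proof}
Drop the index $t$ where no confusion arises. Let $w=g-m=\beta(g-m^{t-1})-\alpha\xi$, so that $\E\norm w^2\le\beta^2\ell_t+\alpha^2\sigma^2/h$. We have
\[
-2\ip gv=\norm e^2-\norm m^2-\norm v^2-2\ip wv\le\kappa\norm{\mathbf d}_\cH^2-\norm m^2-\tfrac12\norm v^2+2\norm w^2 .
\]
By the descent lemma,
\[
16L\,\E[f(x^t)-f(x^{t-1})]\le\alpha\,\E\bigl[-2\ip gv+\tfrac\alpha8\norm v^2\bigr]\le\alpha\bigl(Z_t+2\E\norm w^2-\tfrac38\E\norm v^2\bigr).
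\]
Also $g^{t+1}-m^t=w+(g^{t+1}-g^t)$, and $\norm{g^{t+1}-g^t}\le\alpha\norm v/8$. Young's inequality gives $8\ell_{t+1}\le8(1+\alpha)\E\norm w^2+\frac\alpha4\E\norm v^2$. Adding the two bounds,
\[
A_t\le A_{t-1}+\alpha Z_t+(8+10\alpha)\E\norm w^2-8\ell_t .
\]
Since $(8+10\alpha)\beta^2\le8\beta+2\alpha=8-6\alpha$, this proves \eqref{eq:P1}.

By \eqref{eq:dyn}, convexity and Assumption~\ref{as:het},
\[
\E\norm{\mathbf d^t}_\cH^2\le\beta\,\E\norm{\mathbf d^{t-1}}_\cH^2+\alpha\bigl(G^2+B^2\E\norm g^2\bigr)+\alpha^2\sigma^2,
\]
as in Lemma B.1 of \citet{ruan2026}. Expanding the square gives
\[
\E\norm{m^t}^2\ge\beta\,\E\norm{m^{t-1}}^2+\alpha\,\E\norm g^2-\alpha\beta\ell_t .
\]
Therefore $Z_t\le\beta Z_{t-1}+\alpha\bigl(\kappa G^2-(1-\kappa B^2)\E\norm g^2\bigr)+\alpha\ell_t+\kappa\alpha^2\sigma^2$. By the PL condition,
\[
\kappa G^2-(1-\kappa B^2)\E\norm g^2\le\kappa G^2-16L\eta\,\E[f(x^{t-1})-f^*]=-\eta A_{t-1}+8\eta\ell_t .
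\]
Since $8\eta\le1$, this proves \eqref{eq:P2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pl}}
Neither $A_t$ nor $Z_t$ has a fixed sign, so we combine them with weights chosen backward in time. Set $q_T=0$ and, for $t=T,\dots,1$,
\[
\rho_t=q_t+\alpha_t,\qquad q_{t-1}=\frac{\beta_t\rho_t}{1-\eta\alpha_t\rho_t}.
\]
If $q_t\in[0,2]$, then $0<\rho_t\le2+\alpha_t\le3$ and $0\le q_{t-1}\le(2-\alpha_t)/(1-3\alpha_t/8)\le2$. So these bounds hold for all $t$. Add $q_tZ_t$ to \eqref{eq:P1} and bound $\rho_tZ_t$ by \eqref{eq:P2}. The coefficient of $\ell_t$ is $\alpha_t(2\rho_t-6)\le0$, and hence
\begin{equation}\label{eq:P3}
A_t+q_tZ_t\le(1-\eta\alpha_t\rho_t)(A_{t-1}+q_{t-1}Z_{t-1})+3(\kappa+6/h)\sigma^2\alpha_t^2 .
\end{equation}

For $t\ge2$ we have $\rho_{t-1}\ge\beta_t\rho_t+\alpha_t$, that is, $1-\rho_{t-1}\le\beta_t(1-\rho_t)$. Thus $1-\rho_j\le\prod_{l=j+1}^T\beta_l$. Since $\sum_j\alpha_j\prod_{l=j+1}^T\beta_l\le1$, it follows for every $t\ge0$ that
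\[
\prod_{j=t+1}^T(1-\eta\alpha_j\rho_j)\le e^{1/8}\Pi_t,\qquad\text{where }\ \Pi_t=\exp\Bigl(-\eta\sum_{j=t+1}^T\alpha_j\Bigr).
\]
We have $Z_0=0$ and $A_0\le16L\Delta_0+8\norm{g^1}^2\le32L\Delta_0$. Unrolling \eqref{eq:P3} and dividing by $16L$ gives
\begin{equation}\label{eq:P4}
\E f(x^T)-f^*\le\frac{\kappa G^2}{2\mu(1-\kappa B^2)}+e^{1/8}\Bigl(2\Delta_0\Pi_0+\frac{3(\kappa+6/h)\sigma^2}{16L}\sum_{t=1}^T\alpha_t^2\Pi_t\Bigr).
\end{equation}

Put $T_0=\lceil T/2\rceil$, $s=2/\eta\ge16$ and $\tau=s+T-T_0+1\ge T/2$. Then $\alpha_t=s/(s+(t-T_0)_+)$ and $\Pi_0\le e^{-\eta T/2}$. For $t\ge T_0$, comparison with an integral gives $\Pi_t\le(s+t-T_0+1)^2/\tau^2$, so $\alpha_t^2\Pi_t\le(s+1)^2/\tau^2$. For $t\le T_0$ we have $\Pi_t=e^{-\eta(T_0-t)}\Pi_{T_0}$. Therefore
\[
\sum_{t=1}^T\alpha_t^2\Pi_t\le\frac{(s+1)^2}{\tau^2}\Bigl(T-T_0+1+\frac1\eta\Bigr)\le\frac{(s+1)^2}\tau\le\frac{9.04}{\eta^2T}.
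\]
Substitute this into \eqref{eq:P4}. The theorem follows from $1/(16L\eta^2)=4L/(\mu^2(1-\kappa B^2)^2)$ and $12\cdot9.04\,e^{1/8}<125$. \qed

\section{Proof of the Lower Bounds}
To prove Theorem~\ref{thm:exact}, we first show that the adversary can control both the aggregation error and the deviations of the local gradients. We then build a scalar attack that respects the error budget in mean square. In high dimension, concentration turns this into an attack that respects the budget in every round.

\subsection{The Aggregation Rule and the Local Objectives}
We identify $\R^d$ with the hyperplane $\R^d\times\{0\}$ of $\R^{d+1}$.

\begin{lemma}\label{lem:steer}
Let $\kappa$ be admissible. There is a $(b,\kappa)$-robust rule on $\R^{d+1}$ with the following property. Suppose the honest messages lie in $\R^d$, with mean $m$ and deviations $\mathbf d$. Then the Byzantine workers can force any output $v\in\R^d$ with $\norm{v-m}^2\le\kappa\norm{\mathbf d}_\cH^2$.
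\end{lemma}
\begin{proof}
Fix any $(b,\kappa)$-robust rule $\cA_0$. Given $n$ inputs, select the one with the largest last coordinate, breaking ties lexicographically, and set that coordinate to zero. Output this candidate if it satisfies \eqref{eq:robust} for every $I$, and otherwise use $\cA_0$. This rule is $(b,\kappa)$-robust by construction.

Let every Byzantine worker send $(v,\Lambda)$ with $\Lambda>0$. The candidate is then $v$, and it satisfies \eqref{eq:robust} for $I=\cH$. Suppose $I$ contains $j\in[b]$ Byzantine indices. As $\Lambda\to\infty$, the left side of \eqref{eq:robust} is $j^2\Lambda^2/h^2+O(1)$, and the right side is at least $\kappa j(h-j)\Lambda^2/h^2$. Since $j/(h-j)\le b/(n-2b)<\kappa$, the candidate is accepted for large $\Lambda$.
\end{proof}

\begin{lemma}\label{lem:program}
Let $R,\varepsilon>0$. There are functions $f_i$ on $\R^d$ with Lipschitz gradients and average $f(x)=\frac L2\norm x^2$ that satisfy Assumption~\ref{as:het}, and a finite set $P\subset\R^d$, with the following property. Whenever $\norm x\le R$ and $\mathbf u\in\mathcal Z$ satisfy $\norm{\mathbf u}_\cH^2\le G^2+B^2L^2\norm x^2$, some $y\in P$ has $\norm{y-x}\le\varepsilon$ and $\norm{\mathbf c(y)-\mathbf u}_\cH\le\varepsilon$.
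\end{lemma}
\begin{proof}
The pairs $(x,\mathbf u)$ in question form a compact set. Take a finite $\varepsilon/2$-net $(y_l,\mathbf u_l)$ in it. Shrink each nonzero $\mathbf u_l$ slightly, so that its constraint becomes strict, and then perturb the $y_l$ so that they are distinct. This gives an $\varepsilon$-net and a radius $\rho>0$ such that the balls $\{\norm{x-y_l}\le\rho\}$ are disjoint and $\norm{\mathbf u_l}_\cH^2\le G^2+B^2L^2\norm x^2$ on the $l$-th ball. With $\psi(s)=(1-s^2)_+^2$, let $P=\{y_l\}$ and
\[
f_i(x)=\frac L2\norm x^2+\sum_l\ip{u_{l,i}}{x-y_l}\,\psi\bigl(\norm{x-y_l}/\rho\bigr).
\]
These functions have Lipschitz gradients, their average is $f$, and $\mathbf c(y_l)=\mathbf u_l$. Outside the balls $\mathbf c=0$. On the $l$-th ball, $\nabla f_i(x)-\nabla f(x)$ is the image of $u_{l,i}$ under a symmetric matrix. With $s=\norm{x-y_l}/\rho$, its eigenvalues are among $\psi(s)\in[0,1]$ and $(s\psi(s))'=(1-s^2)(1-5s^2)\in[-\frac45,1]$. So $\norm{\mathbf c(x)}_\cH\le\norm{\mathbf u_l}_\cH$ there, and Assumption~\ref{as:het} holds.
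\end{proof}

\subsection{A Scalar Attack}
Let $\xi_t\sim\mathcal N(0,\sigma^2/h)$ and $\zeta_t\sim\mathcal N(0,1)$ be independent. A \emph{linear attack} specifies each $e_t$ as a linear combination, with deterministic coefficients, of $\xi_1,\zeta_1,\dots,\xi_t,\zeta_t$. It generates
\begin{equation}\label{eq:scalar}
g_1=m_0=0,\qquad m_t=\beta m_{t-1}+\alpha(g_t+\xi_t),\qquad g_{t+1}=g_t-a(m_t+e_t).
\end{equation}
Put $Y_t=\E g_t^2$, $\Gamma_0=0$ and $\Gamma_t=\mathcal T_{Y_t}(\Gamma_{t-1})$. Call the attack \emph{affordable} if $\E e_t^2<\kappa\Gamma_t$ for all $t\ge1$.

\begin{lemma}\label{lem:attack}
Suppose $G+\sigma>0$. For every $\hat X\in(0,\cE^*)$ there is an affordable linear attack with $\lim_tY_t\ge\hat X$.
\end{lemma}
\begin{proof}
The function $\Xi=C-\kappa D$ is continuous and convex. It is negative at $0$ and nonpositive at some point beyond $\hat X$. We can therefore choose $\epsilon>0$ such that
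\begin{equation}\label{eq:eps}
\Xi\le-2\epsilon^2\ \text{ on }[0,\hat X]\qquad\text{and}\qquad \epsilon^2<\kappa\alpha^2(G^2+\sigma_h^2).
\end{equation}

\textbf{Stationary policies.} For $p\in(p_*,1]$, let \emph{policy $p$} choose $e_t$ so that $S(g_t,g_{t+1},m_t)=\epsilon\zeta_t$. Equivalently,
\[
g_{t+1}=\frac{g_t}{p^2}-\frac{ak}p\,m_t-\frac{a\epsilon}p\,\zeta_t .
\]
The state $(g_t,m_{t-1})$ then follows a linear recursion whose matrix $M_p$ has characteristic polynomial $Q_p/p$. By Lemma~\ref{lem:spectral}(iii), the covariance $\Sigma_t$ of the state converges to a limit $\Sigma(p)$, which is continuous in $p$. Let $Y(p)$ and $E(p)$ be the stationary values of $\E g_t^2$ and $\E e_t^2$. Taking stationary expectations in \eqref{eq:I1} and \eqref{eq:I3},
\begin{equation}\label{eq:power}
E(p)=\epsilon^2+\theta(p)Y(p)-N(p)\frac{\sigma^2}h\le\epsilon^2+C(Y(p)).
\end{equation}
Eliminating $m_t$ from the recursion gives
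\[
pg_{t+1}-\Bigl(\frac1p+\beta p-a\alpha k\Bigr)g_t+\frac\beta pg_{t-1}=-a\epsilon(\zeta_t-\beta\zeta_{t-1})-a\alpha k\xi_t .
\]
Keep only the contribution of $\zeta$ to the variance. Parseval's identity and Lemma~\ref{lem:spectral}(ii) give
\[
Y(p)\ge\frac{\epsilon^2}{2\pi}\int_0^{2\pi}\frac{d\omega}{\varphi(\omega)-\theta(p)} .
\]
The smooth function $\varphi$ attains its minimum $\Phi$, so $\int d\omega/(\varphi-\Phi)=\infty$. By Lemma~\ref{lem:spectral}(iv) and Fatou's lemma, $Y(p)\to\infty$ as $p\downarrow p_*$.

Let $\hat p$ be the largest $p\in(p_*,1]$ with $Y(p)\ge\hat X$. Under policy $1$ we have $e_t=\epsilon\zeta_t$. Since $\Gamma_t\ge\alpha^2(G^2+\sigma_h^2)$ for $t\ge1$, this policy is affordable by \eqref{eq:eps}. This settles the case $\hat p=1$. If $\hat p<1$, then $Y\le\hat X$ on $[\hat p,1]$, and \eqref{eq:eps} and \eqref{eq:power} give
\begin{equation}\label{eq:slack}
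E(p)\le\kappa D(Y(p))-\epsilon^2\qquad\text{for all }p\in[\hat p,1].
\end{equation}

\textbf{Passing from policy $1$ to policy $\hat p$.} The matrices $M_p$, $p\in[\hat p,1]$, form a compact set and have spectral radius below one. Hence $\sup_{p,l}\norm{M_p^l}<\infty$. Fix $\delta>0$ and a grid $1=p_0>\dots>p_J=\hat p$ with $\norm{\Sigma(p_j)-\Sigma(p_{j-1})}\le\delta$.

The map $\sqrt\Gamma\mapsto\sqrt{\mathcal T_Y(\Gamma)}$ is $\beta$-Lipschitz and depends continuously on $Y$. So if policy $p_j$ is kept forever, then $\Gamma_t\to D(Y(p_j))$. For $j=0,\dots,J-1$ in turn, run policy $p_j$ until the current covariance is within $\delta$ of $\Sigma(p_j)$ and the current $\Gamma$ is within $\delta$ of $D(Y(p_j))$. Then run policy $\hat p$ forever. The switching times are deterministic, so this is a linear attack, and $Y_t\to Y(\hat p)\ge\hat X$.

It remains to check affordability in a phase $j\ge1$. Each round of this phase multiplies $\Sigma_t-\Sigma(p_j)$ by $M_{p_j}$ on the left and by $M_{p_j}^\top$ on the right. The difference is therefore $O(\delta)$ throughout the phase, with a constant independent of $j$ and of the grid. The quantities $Y_t$ and $\E e_t^2$ are affine in $\Sigma_t$, with coefficients bounded on $[\hat p,1]$. Hence
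\[
Y_t=Y(p_j)+O(\delta),\qquad \E e_t^2=E(p_j)+O(\delta).
\]
By Lemma~\ref{lem:D} and the monotonicity of $\mathcal T_Y$, the value $\Gamma_t$ never falls below the smaller of its value at the start of the phase and the infimum of $D(Y_t)$ over the phase. Since $D$ is uniformly continuous on bounded sets, $\Gamma_t\ge D(Y(p_j))-o(1)$ as $\delta\to0$, uniformly in $j$ and $t$. For small $\delta$, \eqref{eq:slack} now gives $\E e_t^2<\kappa\Gamma_t$ in every round.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
Theorem~\ref{thm:upper} gives $\limsup_T\cE_T\le\cE^*$. For the converse, fix $0<X<\hat X<\cE^*$ and take the attack of Lemma~\ref{lem:attack}. Choose $t_0$ and $\delta_0\in(0,1)$ so that $(1-\delta_0)(\sqrt{Y_t}-2\delta_0)_+^2\ge X$ for all $t\ge t_0$. Fix $T\ge t_0$, and choose $\delta\in(0,\delta_0]$ with $\sqrt{\E e_t^2}+2\delta\le\sqrt{\kappa\Gamma_t}$ for all $t\le T$.

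\textbf{A reference process.} Let the oracle noise be $\xi_i^t\sim\mathcal N(0,\sigma^2I_d/d)$, and let the adversary draw $\zeta^t\sim\mathcal N(0,I_d/d)$, all independently. Apply the linear attack and \eqref{eq:scalar} to each coordinate of $(\xi^t,\zeta^t)$. This produces vectors $\hat g^t,\hat m^t,\hat e^t\in\R^d$. Put $\hat{\mathbf d}^0=0$ and
\[
\hat{\mathbf c}^t=\sqrt{G^2+B^2\norm{\hat g^t}^2}\ \frac{\hat{\mathbf d}^{t-1}}{\norm{\hat{\mathbf d}^{t-1}}_\cH},\qquad
\hat{\mathbf d}^t=\beta\hat{\mathbf d}^{t-1}+\alpha(\hat{\mathbf c}^t+\mathbf n^t).
\]
If $\hat{\mathbf d}^{t-1}=0$, the fraction is replaced by a fixed unit vector of $\mathcal Z$. One exists because $h\ge2$.

Let $d\to\infty$. By the law of large numbers, $\norm{\hat g^t}^2\to Y_t$, $\norm{\hat e^t}^2\to\E e_t^2$ and $\norm{\mathbf n^t}_\cH^2\to\sigma_h^2$ in probability. The inner product of $\mathbf n^t$ with a unit vector of $\mathcal Z$ determined by the past has mean zero and variance $\sigma^2/(hd)$. By induction on $t$, it follows that $\norm{\hat{\mathbf d}^t}_\cH^2\to\Gamma_t$ in probability. Fix $d$ so large that the event
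\[
\Omega=\Bigl\{\norm{\hat e^t}+\delta\le\sqrt\kappa\,\norm{\hat{\mathbf d}^t}_\cH\text{ for all }t\le T,\ \text{ and }\ \bigl|\norm{\hat g^t}-\sqrt{Y_t}\bigr|\le\delta\text{ for all }t\le T+1\Bigr\}
\]
has probability at least $1-\delta$.

\textbf{The instance.} Apply Lemma~\ref{lem:program} with $R=\max_{t\le T+1}(\sqrt{Y_t}+1)/L$, and with $\varepsilon$ so small that
\[
(2/\gamma+L+\sqrt\kappa)\,\varepsilon\le\delta\qquad\text{and}\qquad L\varepsilon^2/2\le\Delta .
\]
Extend each $f_i$ to $\R^{d+1}$ by adding $\frac L2x_{d+1}^2$, with no noise in the last coordinate. Use the rule of Lemma~\ref{lem:steer}. Assumptions~\ref{as:smooth}--\ref{as:rule} all hold.

When $\norm{\hat g^{t+1}}\le LR$, let $y^t$ be the first point of $P$ that Lemma~\ref{lem:program} provides for the pair $(\hat g^{t+1}/L,\hat{\mathbf c}^{t+1})$. The adversary recovers the noise from the honest messages, so it knows $y^t$ when it acts in round $t$. The point $y^0$ is deterministic. We take $x^0=y^0$, which gives $\Delta_0\le\Delta$.

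\textbf{The attack.} In round $t$ the Byzantine workers force $x^t=y^t$, provided that $y^t$ is defined and Lemma~\ref{lem:steer} permits it. From the first failure on, they force the output $m^t$.

On $\Omega$ no failure occurs up to round $T$. Indeed, suppose that $x^j=y^j$ for all $j<t$. Then $\norm{g^j-\hat g^j}\le L\varepsilon$ and $\norm{\mathbf c(x^{j-1})-\hat{\mathbf c}^j}_\cH\le\varepsilon$ for all $j\le t$. The two processes share the same noise, so \eqref{eq:dyn} gives $\norm{m^t-\hat m^t}\le L\varepsilon$ and $\norm{\mathbf d^t-\hat{\mathbf d}^t}_\cH\le\varepsilon$. The required output is $v=(y^{t-1}-y^t)/\gamma$, which lies within $2\varepsilon/\gamma$ of $\hat m^t+\hat e^t$. Hence
\[
\norm{v-m^t}\le\norm{\hat e^t}+(2/\gamma+L)\varepsilon\le\sqrt\kappa\bigl(\norm{\hat{\mathbf d}^t}_\cH-\varepsilon\bigr)\le\sqrt\kappa\,\norm{\mathbf d^t}_\cH,
\]
and Lemma~\ref{lem:steer} applies.

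Consequently $\E\norm{\nabla f(x^{t-1})}^2\ge(1-\delta)(\sqrt{Y_t}-2\delta)_+^2\ge X$ for $t_0\le t\le T$. So $\cE_T\ge X(T-t_0+1)/T$. Since $t_0$ does not depend on $T$, we obtain $\liminf_T\cE_T\ge X$. Letting $X\uparrow\cE^*$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:every}}
\textbf{A sensitive configuration.} Let $\chi(l)$ be the output of $\cA$ when the first $l$ inputs equal $1$ and the others equal $0$. By \eqref{eq:robust}, $\chi(l)=0$ for $l\le b$ and $\chi(l)=1$ for $l\ge h$. Taking $I=[h]$ also gives $\chi(l)\ge l/h-\sqrt{\kappa l/h}$ for $l\le h$.

Let $J=\lceil\min\{4\kappa,1\}\,h/b\rceil$, so that $Jb<n<2h$. If $Jb\ge h$, then $\chi(Jb)=1$. Otherwise $Jb/h\ge4\kappa$. In both cases $\chi(Jb)\ge Jb/(2h)$. Hence some $j\in\{0,b,\dots,(J-1)b\}$ satisfies
\[
\chi(j+b)-\chi(j)\ge\frac b{2h}.
\]
Here $j\ne0$ because $\chi(b)=0$. So $q=j/h$ lies in $(0,\min\{4\kappa,1\})$.

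\textbf{The instance.} Let workers $j+1,\dots,j+b$ be Byzantine. Put $\Lambda=G/\sqrt{q(1-q)}\ge G/(2\sqrt\kappa)$. Set $c_i=(1-q)\Lambda$ for $i\le j$ and $c_i=-q\Lambda$ for $i>j+b$. These numbers have mean zero and mean square $G^2$. The honest messages are $m_i^t=m^t+(1-\beta^t)c_i$, where $\beta^t$ denotes a power.

In each round the Byzantine workers all copy the larger honest message or all copy the smaller one. By equivariance, the aggregation error is then $(1-\beta^t)(e_0+e_1)$ or $(1-\beta^t)(e_0-e_1)$, where $e_0$ is a constant and
\[
e_1=\frac\Lambda2\bigl(\chi(j+b)-\chi(j)\bigr)\ge\frac{Gb}{8h\sqrt\kappa}.
\]

\textbf{The attack.} Since $f=\frac L2x^2$, the means satisfy
\[
\E m^t=\beta\,\E m^{t-1}+\alpha\,\E g^t,\qquad \E g^{t+1}=\E g^t-a(\E m^t+\E e^t).
\]
This linear system is stable by Lemma~\ref{lem:spectral}(iii). Its transfer function from $\E e$ to $\E g$ is $-a(z-\beta)/Q_1(z)$, whose squared modulus at $z=e^{\mathrm i\omega}$ is $1/\varphi(\omega)$.

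If $\Phi=1$, always choose the sign that agrees with $e_0$. Then $|\E g^t|\to|e_0|+e_1$.

If $\Phi<1$, the proof of Lemma~\ref{lem:spectral}(i) gives $\omega\in(0,\pi)$ with $\varphi(\omega)=\Phi$. In round $t$ choose the sign $+$ with probability $(1+\cos\omega t)/2$. Then $\E e^t=(1-\beta^t)(e_0+e_1\cos\omega t)$. Therefore $\E g^t=-e_0+e_1\Phi^{-1/2}\cos(\omega t+\omega_0)+o(1)$ for some phase $\omega_0$.

In both cases Jensen's inequality gives $\liminf_TX_T\ge e_1^2/(2\Phi)\ge b^2G^2/(128\kappa h^2\Phi)$. \qed

\subsection{Proof of Proposition~\ref{prop:stall}}
Put $H=\sqrt{G^2+B^2R^2}$, so that $0<R^2\le\kappa H^2$. Choose real numbers $(s_i)_{i\in\cH}$ with mean zero and mean square one. On $\R^2$ let
\[
f_i(x)=\frac\mu2\norm x^2+\frac{s_i}H\Bigl(G^2x_1+\frac{B^2R\mu}2x_1^2\Bigr),\qquad x^0=(R/\mu,0).
\]
By the Cauchy--Schwarz inequality,
\[
\norm{\mathbf c(x)}_\cH^2=\frac{(G^2+B^2R\mu x_1)^2}{H^2}\le G^2+B^2\mu^2x_1^2,
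\]
so Assumption~\ref{as:het} holds. At $x^0$ both sides equal $H^2$. As long as the iterate stays at $x^0$, we have $\norm{m^t}=\tau_tR$ and $\norm{\mathbf d^t}_\cH=\tau_tH$, where $\tau_t=1-\prod_{j\le t}\beta_j$. Thus $\norm{m^t}^2\le\kappa\norm{\mathbf d^t}_\cH^2$, and by Lemma~\ref{lem:steer} the Byzantine workers can force the output $0$. The iterate never moves. \qed

\end{document}
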